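# Ignore Drift, Expand Volume: Minimax Steering on Compact Manifolds through Driftless Isoperimetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to steer an input-constrained control-affine system into a target set when the drift is unknown, time-varying and arbitrarily stronger than the input. The state space is a compact connected manifold without boundary of dimension at least two, the target is a smooth open set with connected complement, and the initial state is uniformly distributed. The drift is only known to be Lipschitz with divergence at least $-\kappa$. We compute exactly the shortest time in which a state feedback can guarantee a given failure probability. It is an integral involving $\kappa$ and the convex envelope of the isoperimetric profile of the driftless system. If the input vector fields are bracket generating, the Cheeger constant $h$ of the driftless system is a sharp threshold. For $\kappa<h$, one smooth static feedback steers almost every state to the target under every admissible drift, and its worst-case failure probability decays at any prescribed exponential rate below $h-\kappa$. No causal controller guarantees a rate above $h-\kappa$, even if it measures the whole drift field in real time. For $\kappa>h$, some smooth time-invariant drift makes the target unreachable from an open set.

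**Keywords:** Nonlinear control, input constraints, driftless systems, unknown dynamics, Cheeger constant.

## 1 Introduction

A controller with bounded inputs can usually disregard an unknown drift only if it is strong enough to overpower it. Padmanabhan and Ornik [1] recently gave a very simple controller of this kind for $\dot x=f(x)+g(x)u$, designed from a driftless model. Their guarantee requires $g(x_0)$ to have full row rank and

$$2\|g(x_0)^\dagger\|_\infty\big(\|f(x_0)\|_\infty+D_S\|x_{tg}-x_0\|_\infty\big)<1,$$

where $D_S$ is the sum of the Lipschitz constants of $f$ and $g$. Their simulations suggest that drift can sometimes be ignored far outside these hypotheses. A slow vehicle in a strong ocean current is a typical system that violates both.

In this paper, we ask what a controller designed from the driftless dynamics can guarantee when the size of the drift is not restricted at all. We bound only the rate at which the drift compresses volume. The controller is designed to expand volume outside the target, so that the trajectories which miss the target run out of room. On compact manifolds, we show that this principle gives the exact minimax performance of state feedback.

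### 1.1 Related Work

Weak inputs can control strong volume-preserving drifts that are *known*. This goes back to Lobry [3]. Cardaliaguet, Nolen and Souganidis [4] use isoperimetry to treat fully actuated systems in periodic flows of small divergence. Burago, Ivanov and Novikov [5, 6] prove reachability in bounded incompressible flows on $\mathbb R^N$ with small mean; see also [7]. The inputs in these works depend on the drift, including its future when it varies in time. For *unknown* dynamics, the method of [1] is extended to partially uncontrolled systems in [2], model-chasing controllers rely on a robust control oracle [8], and navigation policies have been learned numerically [9].

Several of our ingredients are known. Rantzer [10] derives almost-everywhere convergence from positivity of a weighted divergence. The duality between Cheeger constants and bounded vector fields of large divergence is due to Strang [11] and Nozawa [12]; see Grieser [13]. The total variation description of the convexified isoperimetric profile appears, for Euclidean domains, in [14]. Bounds that are uniform over incompressible flows are known for diffusions [15], and density control of driftless systems is studied in [16]. To our knowledge, the minimax formula, the sharp threshold and the lower bound for causal controllers proved below are new.

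### 1.2 Contributions

In the setting of Section 2, with drifts of divergence at least $-\kappa$, we prove the following.

1. For any smooth input fields, the shortest time in which state feedback guarantees failure probability $\varepsilon$ is $\int_\varepsilon^\omega dv/(J(v)-\kappa v)_+$. Here $J$ is the convexified isoperimetric profile of the driftless system and $\omega$ is the volume outside the target (Theorem 1).
2. For bracket generating input fields, which may be underactuated, one static feedback succeeds from almost every state if $\kappa<h$. If $\kappa>h$, even a known time-invariant drift can defeat all inputs (Theorem 2).
3. For such fields and $\kappa<h$, memory, randomization and real-time measurement of the drift together save at most a constant amount of worst-case time, independent of $\varepsilon$ (Theorem 3).
4. For such fields, a known bound on the Lipschitz norm of the drift and sufficient actuation at a target point, piecewise constant inputs give convergence to that point from almost every state under all divergence-free drifts (Corollary 1).

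Section 2 states the problem and Section 3 describes the controllers. Section 4 contains the proofs, Section 5 gives examples, and Section 6 discusses limitations.

## 2 Problem Formulation

Let $\mathcal X$ be a compact connected Riemannian manifold without boundary, of dimension $N\ge2$, whose volume $\mu$ has total mass one. Every smooth positive probability density is the volume of some metric, so $\mu$ may be viewed as a design choice. We consider

$$\dot x=f(t,x)+g(x)u,\qquad u\in U:=[-1,1]^m, \tag{1}$$

where the columns $g_1,\dots,g_m$ of $g$ are known smooth vector fields.

For $\kappa\ge0$, let $\mathcal F_\kappa$ be the class of drifts that are measurable in $t$, bounded and Lipschitz in $x$ uniformly on bounded time intervals, and satisfy

$$\operatorname{div}f\ge-\kappa\quad\text{almost everywhere}. \tag{2}$$

The class has no common bound on magnitudes or Lipschitz constants.

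The target $\mathcal T$ is the interior of a nonempty compact domain with smooth boundary. We assume that $\Omega:=\mathcal X\setminus\overline{\mathcal T}$ is nonempty and connected, and put $\omega:=\mu(\Omega)$. The initial state has law $\mu$, and $\tau:=\inf\{t\ge0:x(t)\in\mathcal T\}$. We compare two kinds of controller on a horizon $[0,T]$.

- A *feedback* is a law $u=k(t,x)\in U$ that does not depend on $f$ and is $C^1$, up to the endpoints, on each piece of a finite partition of $[0,T]$.
- A *causal controller* assigns an input to each drift, initial state and independent random seed, measurably in time, state and seed. The input on $[0,t]$ may depend on $f$ only through its restriction to $[0,t]\times\mathcal X$.

The second class contains the first, as well as all well-posed adaptive and learning controllers.

**Problem 1.** For $0<\varepsilon<\omega$, let $T_{\rm fb}(\varepsilon)$ be the infimum of the $T$ for which some feedback ensures $\mathbb P(\tau>T)\le\varepsilon$ for all $f\in\mathcal F_\kappa$. Define $T_{\rm c}(\varepsilon)$ in the same way for causal controllers. Determine these times and design controllers that approach them.

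Our controllers are computed from the *driftless system*

$$\dot x=g(x)u. \tag{3}$$

Unlike [1], we keep the state dependence of $g$. The following assumption is used only where it is stated.

**Assumption 1.** The fields $g_1,\dots,g_m$ and their iterated Lie brackets span the tangent space at every point.

## 3 Method

Fix a feedback $k$, let $A$ be the set of initial states with $\tau>T$, and let $A_t$ be its image under the closed-loop flow. Liouville's formula, which holds for Lipschitz fields, gives

$$\frac{d}{dt}\mu(A_t)=\int_{A_t}\operatorname{div}(f+gk)\,d\mu\ \ge\ \int_{A_t}\operatorname{div}(gk)\,d\mu-\kappa\mu(A_t) \tag{4}$$

for almost every $t$. The size of $f$ does not appear. For $t\le T$ we have $A_t\subset\overline\Omega$, so $\mu(A_t)\le\omega$. In particular,

$$\operatorname{div}(gk)\ge c\ \text{ on }\overline\Omega\quad\Longrightarrow\quad\mu\{\tau>T\}\le\omega e^{-(c-\kappa)T}. \tag{5}$$

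The possible expansion is limited by the input constraint. Call a compact domain $E\subset\Omega$ with smooth boundary a *smooth set*. With $\nu$ its outward unit normal, define

$$P(E):=\int_{\partial E}\|g^\top\nu\|_1\,dS,\qquad\|g^\top\nu\|_1:=\sum_i|g_i\cdot\nu|.$$

This is the largest flux that (3) can produce across $\partial E$. The *Cheeger constant* of (3) in $\Omega$ is

$$h:=\inf_{E\neq\emptyset}\frac{P(E)}{\mu(E)}.$$

The *convexified isoperimetric profile* $J$ is the largest convex function on $[0,\omega)$ such that $J(\mu(E))\le P(E)$ for every smooth set, including the empty set.

Let $\mathcal K$ be the set of smooth maps $\mathcal X\to U$. We will show that, whenever $c<J(v)/v$, some $k\in\mathcal K$ satisfies

$$\int_S\operatorname{div}(gk)\,d\mu\ge c\,\mu(S)\quad\text{for all measurable }S\subset\overline\Omega\text{ with }\mu(S)\ge v. \tag{6}$$

These constraints are linear in $k$.

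Suppose $J(\varepsilon)>\kappa\varepsilon$. Choose levels $\varepsilon=v_0<\dots<v_l=\omega$, numbers $c_i\in(\kappa,J(v_i)/v_i)$ for $i<l$, and maps $k_i$ satisfying (6) with $(v,c)=(v_i,c_i)$. Our controller applies $k_0,\dots,k_{l-1}$ in this order, using $k_i$ for the time

$$\frac{\log(v_{i+1}/v_i)}{c_i-\kappa}. \tag{7}$$

## 4 Reachability and Optimality Properties

We begin with four lemmas. The first two construct feedbacks, and the last two construct unfavorable drifts.

For a finite nonnegative measure $\pi$ on $\mathcal X$, let

$$V(\pi):=\sup_{k\in\mathcal K}\int\operatorname{div}(gk)\,d\pi,$$

and write $V(\phi)$ for $V(\phi\mu)$. This functional is convex, positively homogeneous and weakly lower semicontinuous. Let $L_i$ denote the distributional derivative along $g_i$. Then $V(\pi)<\infty$ exactly when all $L_i\pi$ are finite signed measures, and $V(\pi)$ is the sum of their total variations. In particular, $V(1_E)=P(E)$ for smooth sets.

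We use a standard smoothing. Every point has a *volume chart*, in which $\mu$ is Lebesgue measure. Take a finite partition of unity $\zeta_\alpha$ subordinate to such charts and a mollifier $\eta_\delta$. Put $\pi_\delta:=\sum_\alpha\zeta_\alpha\cdot(\pi*\eta_\delta)$, with each convolution taken in its chart. In a chart, the commutator $L_i(\pi*\eta_\delta)-(L_i\pi)*\eta_\delta$ equals

$$\int\big[(g_i(x)-g_i(y))\cdot\nabla\eta_\delta(x-y)+\operatorname{div}g_i(y)\,\eta_\delta(x-y)\big]\,d\pi(y).$$

Its $L^1$ norm is at most $C\pi(\mathcal X)$. It tends to zero in $L^1$ for smooth densities, and hence for integrable ones. The same two statements hold for $\sum_\alpha(L_i\zeta_\alpha)(\pi*\eta_\delta)$. Therefore

$$\limsup_{\delta\to0}V(\pi_\delta)\le V(\pi)+C\pi(\mathcal X),\qquad\limsup_{\delta\to0}V(\phi_\delta)\le V(\phi)\quad(\phi\in L^1). \tag{8}$$

**Lemma 1.** *Let $\mathcal A_v:=\{\phi\in L^\infty:0\le\phi\le1_\Omega,\ \int\phi\,d\mu=v\}$. For $0\le v<\omega$,*

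$$J(v)=\inf_{\mathcal A_v\cap C_c^\infty(\Omega)}V=\inf_{\mathcal A_v}V.$$

*Moreover, $J$ is locally Lipschitz on $[0,\omega)$, and $J(v)/v$ is nondecreasing with infimum $h$.*

*Proof.* Call the two infima $J_1(v)\ge J_2(v)$. The function $J_1$ is finite, convex, nonnegative and zero at $0$, so it is locally Lipschitz on $[0,\omega)$.

We first show $J_1\le J_2$. Let $\phi\in\mathcal A_v$ with $V(\phi)<\infty$. Let $d$ be a smooth function that is positive exactly on $\Omega$ and equals the signed distance to $\partial\Omega$ near $\partial\Omega$. Put $\chi_\delta=\chi(d/\delta)$, where $\chi$ is smooth and nondecreasing, zero on $(-\infty,1]$ and one on $[2,\infty)$. Then

$$L_i(\chi_\delta\phi)=\chi_\delta L_i\phi+\phi L_i\chi_\delta.$$

The first term has total variation at most $|L_i\phi|(\Omega)$. Since $\chi_\delta\phi\to\phi$ in $L^1$ and $L_i\phi$ is supported in $\overline\Omega$, every smooth $\psi$ satisfies

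$$\int\psi\,\phi\,L_i\chi_\delta\,d\mu\ \longrightarrow\ \int_{\partial\Omega}\psi\,d(L_i\phi).$$

For $s>0$ take $\psi=L_id/\sqrt{(L_id)^2+s^2}$, so that $|\psi|\le1$ and $|L_id|\le\psi L_id+s$. As $\int\delta^{-1}\chi'(d/\delta)\,d\mu$ is bounded,

$$\limsup_{\delta\to0}\int\phi\,|L_i\chi_\delta|\,d\mu\le|L_i\phi|(\partial\Omega)+Cs.$$

Letting $s\to0$ gives $\limsup V(\chi_\delta\phi)\le V(\phi)$. Smoothing $\chi_\delta\phi$ and using (8), we obtain $\phi_n\in C_c^\infty(\Omega;[0,1])$ with $\phi_n\to\phi$ in $L^1$ and $\limsup V(\phi_n)\le V(\phi)$. Continuity of $J_1$ gives $J_1(v)\le V(\phi)$.

Thus $J_1=J_2$, and $J_1(\mu(E))\le P(E)$ for all smooth sets. Let $\tilde J$ be any convex function with this property, and let $\phi\in\mathcal A_v\cap C_c^\infty(\Omega)$. Sard's theorem, the coarea formula and Jensen's inequality give

$$V(\phi)=\int_0^1P(\{\phi\ge s\})\,ds\ge\int_0^1\tilde J(\mu\{\phi\ge s\})\,ds\ge\tilde J(v).$$

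Hence $J=J_1$. Convexity and $J(0)=0$ make $J(v)/v$ nondecreasing. The choice $\tilde J(v)=hv$ gives $J(v)/v\ge h$, and $J(\mu(E))\le P(E)$ shows that the infimum is $h$. ∎

**Lemma 2.**

(i) *If $0<v<\omega$ and $c<J(v)/v$, some $k\in\mathcal K$ satisfies (6).*

(ii) *Under Assumption 1, $h>0$, and for each $c<h$ some $k\in\mathcal K$ has $\operatorname{div}(gk)>c$ on $\overline\Omega$.*

(iii) *Under Assumption 1, there is $v_*>0$ such that every nonempty smooth set with $P(E)\le(h+1)\mu(E)$ has $\mu(E)\ge v_*$.*

*Proof.* We use Sion's theorem [17]: the supremum and infimum of a separately continuous bilinear function over two convex sets commute if one of the sets is compact.

(i) The set $\mathcal A_v$ is weak-$*$ compact. By Lemma 1,

$$\sup_{k\in\mathcal K}\ \min_{\phi\in\mathcal A_v}\int\phi\operatorname{div}(gk)\,d\mu=J(v)>cv.$$

Choose $k$ for which the minimum exceeds $cv$, and test with $\phi=(v/\mu(S))1_S$.

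(iii) Under Assumption 1, a family of smooth functions with $\|\phi\|_1+\sum_i\|L_i\phi\|_1$ bounded is precompact in $L^1$. This is the compact embedding theorem of Garofalo and Nhieu [18], applied on a finite cover by small sub-Riemannian balls. By (8), the probability measures with $V(\pi)\le h+1$ therefore have densities, and these lie in a fixed compact subset of $L^1$. The functions $1_E/\mu(E)$ in (iii) are thus uniformly integrable, which proves (iii).

(ii) Apply Sion's theorem to the probability measures $\pi$ on $\overline\Omega$:

$$\sup_{k\in\mathcal K}\ \min_{\overline\Omega}\operatorname{div}(gk)=\min_\pi V(\pi).$$

Normalized indicators show that the right side is at most $h$. So a minimizer has a density $\phi$, by the previous paragraph. Smoothing, the chain rule and lower semicontinuity give $V(\min(\phi,n))\le V(\phi)$. Lemma 1 and homogeneity give $V(\min(\phi,n))\ge h\int\min(\phi,n)\,d\mu$. Letting $n\to\infty$ shows that the minimum equals $h$.

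If $h=0$, then $L_i\phi=0$ for all $i$, so the support of $\phi$ is invariant under the flows of the $g_i$. By the Chow–Rashevskii theorem these flows connect any two points. This contradicts $\phi=0$ on $\mathcal T$. ∎

For an open set $O$, let $\mathcal G(O)$ be the group of time-one maps of smooth, time-dependent, divergence-free fields with compact support in $O$. Part (i) of the next lemma is the ergodic argument of Alaoglu and Birkhoff [19]. Part (ii) is a version of a known approximation property [20].

**Lemma 3.** *Let $O\subset\mathcal X$ be nonempty, open and connected.*

(i) *For $b\in L^2(O)$, the constant equal to the mean of $b$ on $O$ is an $L^2$ limit of convex combinations of the functions $b\circ\Psi$, $\Psi\in\mathcal G(O)$.*

(ii) *If $A,B\subset O$ are measurable and $\mu(A)\le\mu(B)$, then $\inf_{\Psi\in\mathcal G(O)}\mu(\Psi(A)\setminus B)=0$.*

(iii) *Let $K\subset O$ be compact, let $B\subset O$ be open, and let $q<\mu(B)/\mu(O)$. There is a random $\Psi\in\mathcal G(O)$, taking finitely many values, with $\mathbb P(\Psi(x)\in B)\ge q$ for every $x\in K$.*

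*Proof.* In a volume chart, take $j\ne i$ and $H=\zeta x_j$, where $\zeta$ is a cutoff function. The field $(\partial_jH)e_i-(\partial_iH)e_j$ is divergence-free and equals $e_i$ on the interior of $\{\zeta=1\}$. This is where $N\ge2$ is first used.

(i) The group acts unitarily on $L^2(O)$ and preserves the closed convex hull of the orbit of $b$. It therefore fixes the unique element of least norm in that hull. Invariance under the flows just constructed shows that this element has zero distributional gradient. It is constant because $O$ is connected, and it has the same integral as $b$.

(ii) Suppose the infimum is $\alpha>0$, and fix $0<\eta<\alpha^2/3$. Replacing $A$ by an image, assume $\mu(A\setminus B)<\alpha+\eta$. Both $A\setminus B$ and $B\setminus A$ have measure at least $\alpha$.

There is a connected open $O'\subset O$ that contains $A\triangle B$ and has $\mu(O'\cap A\cap B)<\eta$. To obtain it, take an open neighborhood of $A\triangle B$ with small excess measure, and join its countably many components by thin tubes around curves in $O$. The curves are null sets since $N\ge2$.

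Apply (i) on $O'$ to $1_{B\cap O'}$ and integrate over $A\cap O'$. Since $\mu(O')\le1$, some $\Psi\in\mathcal G(O')$ satisfies $\mu(\Psi(A\cap O')\cap B)\ge\alpha^2-\eta$. As $\Psi$ is the identity outside $O'$,

$$\mu(\Psi(A)\setminus B)<\alpha+3\eta-\alpha^2<\alpha,$$

a contradiction.

(iii) Choose a continuous $b$ with $0\le b\le1_B$ and mean $q'>q$ on $O$. Choose divergence-free fields $W_1,\dots,W_l$, compactly supported in $O$, that span the tangent space at each point of $K$. Let $\Theta_\xi$ be the time-one map of $\sum_i\xi_iW_i$.

On a small closed ball about $0$, the map $\xi\mapsto\Theta_\xi(x)$ is a submersion for all $x\in K$. For $\xi$ uniform in this ball, compactness shows that $\Theta_\xi(x)$ has a density bounded by a constant $C$ independent of $x\in K$. By (i), some convex combination $\bar b=\sum_jp_j\,b\circ\Psi_j$ has $C\|\bar b-q'\|_{L^1(O)}<(q'-q)/2$. Then

$$\mathbb E\,\bar b(\Theta_\xi(x))\ge(q+q')/2\qquad(x\in K).$$

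By uniform continuity, we can replace the law of $\xi$ by a finitely supported one and keep the expectation above $q$. Take $\Psi=\Psi_j\circ\Theta_\xi$, with $j$ drawn independently according to $(p_j)$. ∎

A drift can carry out any $\Psi\in\mathcal G(O)$ before the input has time to react. If $w(s,x)$, $0\le s\le1$, generates $\Psi$, we call the drift $\rho^{-1}w((t-t_0)/\rho,x)$ on $(t_0,t_0+\rho]$ a *pulse* for $\Psi$. It is divergence-free, and in rescaled time (1) becomes $x'=w+\rho gu$. By Grönwall's inequality, every controlled trajectory stays within $C\rho$ of the corresponding trajectory of $w$, uniformly in the input.

**Lemma 4.** *Let $E$ be a connected smooth set, and let $\theta>0$ satisfy $\theta P(E)<\kappa\mu(E)$. There is a smooth time-invariant $f\in\mathcal F_\kappa$ with $f\cdot\nu<-\theta\|g^\top\nu\|_1$ on $\partial E$.*

*Proof.* Choose a smooth $b>\theta\|g^\top\nu\|_1$ on $\partial E$ with $\int b\,dS<\kappa\mu(E)$. Use normal coordinates $(y,s)$ near $\partial E$, with $s>0$ outside $E$ and $d\mu=j(y,s)\,dS\,ds$. Let $\chi(s)$ be a cutoff that is supported in this collar, equals one near $0$, and is nonincreasing for $s\ge0$. The field

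$$f_1=-\chi(s)\,b(y)\,j^{-1}\partial_s$$

has $f_1\cdot\nu=-b$ on $\partial E$ and $\operatorname{div}f_1=-\chi'b/j$. This divergence is nonnegative outside $E$ and vanishes near $\partial E$.

Choose $\psi\in C_c^\infty(\operatorname{int}E)$ with $0\le\psi\le\kappa$ and $\int\psi\,d\mu=\int b\,dS$. The function $-\psi-1_E\operatorname{div}f_1$ is smooth, has integral zero, and has compact support in the connected manifold $\operatorname{int}E$. By the standard description of top-degree compactly supported cohomology, it is the divergence of a smooth field $f_2$ with compact support in $\operatorname{int}E$. Take $f=f_1+f_2$. ∎

The main result solves Problem 1 for feedback. We use the convention $1/0=\infty$.

**Theorem 1 (Minimax Time).** *For all smooth $g$, all $\kappa\ge0$ and all $0<\varepsilon<\omega$,*

$$T_{\rm fb}(\varepsilon)=\int_\varepsilon^\omega\frac{dv}{(J(v)-\kappa v)_+}. \tag{9}$$

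*When this value is finite, the controllers of Section 3 approach it.*

*Proof.* Write $G(v)=(J(v)-\kappa v)_+$.

*Part 1: Upper bound.* If $G(\varepsilon)=0$, the integral is infinite because $G$ is locally Lipschitz. Otherwise use the controller of Section 3, which exists by Lemma 2(i). Let $T$ be the sum of the times (7).

Suppose that $\mu(A)>\varepsilon$ for some $f\in\mathcal F_\kappa$, where $A=\{\tau>T\}$. If $\mu(A_t)>v_i$ when $k_i$ is switched on, then (4) and (6) give $\frac d{dt}\mu(A_t)\ge(c_i-\kappa)\mu(A_t)$ throughout that stage. The stage thus ends with $\mu(A_t)>v_{i+1}$. By induction $\mu(A_T)>\omega$, which is impossible. So $T_{\rm fb}(\varepsilon)\le T$.

As $c_i\uparrow J(v_i)/v_i$, the time $T$ tends to a Riemann sum, in the variable $\log v$, of the bounded monotone function $v/G(v)$. Refining the levels gives the upper bound.

*Part 2: Lower bound.* Fix $\bar v\in(\varepsilon,\omega)$, $\eta>0$, a time

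$$T<\int_\varepsilon^{\bar v}\frac{dv}{G(v)+3\eta}, \tag{10}$$

and a feedback $k$. We construct $f\in\mathcal F_\kappa$ with $\mu\{\tau>T\}>\varepsilon$.

We need two preparations. First, solve $\Delta w=\psi-\kappa$, where $\psi\ge0$ is smooth, supported in $\mathcal T$ and of integral $\kappa$. Then $f_\kappa:=\nabla w$ belongs to $\mathcal F_\kappa$ and has divergence $-\kappa$ on $\Omega$.

Second, interpolate linearly between smooth near-minimizers from Lemma 1 at finitely many volumes. This gives a compact $Q\subset\Omega$ such that, for each $v\le\bar v$, some $\phi\in\mathcal A_v$ supported in $Q$ has $V(\phi)\le J(v)+\eta$.

Take a fine partition of $[0,T]$ that contains the switching times of $k$. We define $f$ backward in time. Let $S_t$ be the open set of states whose closed-loop trajectory, started at time $t$, stays in $\Omega$ up to time $T$. Thus $S_T=\Omega$.

Consider a step $[t-\delta,t]$, and suppose $\mu(S_t)\ge v$ with $v\in[\varepsilon,\bar v]$. Put $a=\operatorname{div}(gk(t^-,\cdot))$. Let $A\subset Q$ be a set of measure $v$ on which $a$ takes its smallest values in $Q$. With $\phi$ as above,

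$$\int_Aa\,d\mu\le\int\phi\,a\,d\mu\le J(v)+\eta.$$

By Lemma 3(ii), there are $\Psi\in\mathcal G(\Omega)$ and a compact $A'\subset A$ with $\Psi(A')\subset S_t$ and $\mu(A\setminus A')\le\eta\delta/2$. For small $\rho<\delta$, a pulse for $\Psi$ on $(t-\rho,t]$ carries $A'$ into $S_t$ without leaving $\Omega$. On the rest of the step, set $f=f_\kappa$.

Now follow $A$ backward from time $t-\rho$ to time $t-\delta$. If the mesh is small, depending only on $Q$, $g$, $k$, $f_\kappa$ and $\eta$, then:

- these trajectories stay in $\Omega$;
- the Jacobian of the backward flow is at most $2$;
- along each trajectory, $\operatorname{div}(gk)$ is within $\eta$ of the value of $a$ at its point in $A$.

By Liouville's formula and $e^{-z}\ge1-z$, the backward image of $A$ has measure at least $v-\delta(G(v)+2\eta)$. The backward image of $A'$ lies in $S_{t-\delta}$. Hence

$$\mu(S_{t-\delta})\ge v-\delta\,(G(v)+3\eta).$$

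This is a step of Euler's scheme for $\dot v=-(G(v)+3\eta)$, whose right side is Lipschitz on $[0,\bar v]$. By (10), the solution starting at $\bar v$ stays above $\varepsilon$ on $[0,T]$. So does the scheme if the mesh is small, and then $\mu\{\tau>T\}\ge\mu(S_0)>\varepsilon$. Letting $\eta\downarrow0$ and $\bar v\uparrow\omega$ completes the proof. ∎

Under Assumption 1, a single static feedback serves all horizons.

**Theorem 2 (Static Feedback and Sharp Threshold).**

(i) *Under Assumption 1, $h>0$. For each $c<h$ there is a smooth $k:\mathcal X\to U$ such that, for all $\kappa\in[0,c)$, all $f\in\mathcal F_\kappa$ and all $t\ge0$,*

$$\mu\{\tau>t\}\le\omega e^{-(c-\kappa)t}.$$

*In particular, almost every state reaches the target.*

(ii) *If $\kappa>h$, there are a smooth time-invariant $f\in\mathcal F_\kappa$ and a nonempty open set of initial states from which no admissible input reaches the target.*

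*Proof.* (i) Combine Lemma 2(ii) with (5).

(ii) Some smooth set has $P(E)<\kappa\mu(E)$. Passing to a component, we may assume it is connected. Lemma 4 with $\theta=1$ gives $(f+gu)\cdot\nu<0$ on $\partial E$ for all $u\in U$. No trajectory can leave $E$. ∎

Next we bound what can be gained by paying attention to the drift.

**Theorem 3 (Causal Controllers).** *Let $0\le\kappa<h$ and $0<\varepsilon<\omega$. For every nonempty connected smooth set $E$,*

$$\frac{\log(\mu(E)/\varepsilon)}{P(E)/\mu(E)-\kappa}\le T_{\rm c}(\varepsilon)\le T_{\rm fb}(\varepsilon)\le\frac{\log(\omega/\varepsilon)}{h-\kappa}. \tag{11}$$

*Consequently:*

(i) *both times are asymptotic to $\log(1/\varepsilon)/(h-\kappa)$ as $\varepsilon\to0$;*

(ii) *under Assumption 1, $T_{\rm fb}(\varepsilon)-T_{\rm c}(\varepsilon)\le\log(\omega/v_*)/(h-\kappa)$, with $v_*$ from Lemma 2;*

(iii) *if $h=V(1_\Omega)/\omega$, both times equal the right side of (11).*

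*Proof.* The second inequality holds by definition, and the third follows from (9) and $J(v)\ge hv$. For the first, fix $\lambda>P(E)/\mu(E)-\kappa$, a horizon $T>0$ and a causal controller. It suffices to find $f\in\mathcal F_\kappa$ with

$$\mathbb P(\tau>T)\ge\mu(E)e^{-\lambda T}. \tag{12}$$

*Part 1: Only a thin layer can escape.* If $\kappa=0$, set $\theta=0$ and $f_E=0$. Otherwise take $\theta$ slightly below $\kappa\mu(E)/P(E)<1$, and take $f_E$ from Lemma 4. In both cases $(1-\theta)P(E)<\lambda\mu(E)$, and

$$(f_E+gu)\cdot\nu\le(1-\theta)\|g^\top\nu\|_1\quad\text{on }\partial E,\ u\in U.$$

Choose $\eta>0$ and a smooth $\beta\ge(1-\theta)\|g^\top\nu\|_1+2\eta$ on $\partial E$ with $\int\beta\,dS<\lambda\mu(E)$.

Let $\delta=T/n$ with $n$ large, and use the normal coordinates of Lemma 4. Under $f_E$, a trajectory that starts at $(y,s)\in E$ and meets $\partial E$ within time $\delta$ stays within $C\delta$ of $(y,0)$. Its normal velocity is then at most $\beta(y)-\eta$, so $s\ge-\delta(\beta(y)-\eta)$. Define the open set

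$$B:=E\setminus\{(y,s):-\delta\beta(y)\le s\le0\}.$$

All trajectories that start in some neighborhood of $\overline B$ therefore stay in $E$ for time $\delta$, whatever the input. Also, for large $n$,

$$\mu(B)=\mu(E)-\delta\int\beta\,dS+O(\delta^2)>e^{-\lambda\delta}\mu(E).$$

*Part 2: The drift reshuffles the state.* Choose a connected open $O$ with $E\subset O\subset\Omega$ and $\mu(B)/\mu(O)>e^{-\lambda\delta}$. Lemma 3(iii) gives a finitely valued random $\Psi\in\mathcal G(O)$ with $\mathbb P(\Psi(x)\in B)\ge e^{-\lambda\delta}$ for every $x\in E$.

Begin each of the $n$ periods of length $\delta$ with a pulse for an independent copy of $\Psi$, and use $f_E$ for the rest of the period. Make the pulses short enough that trajectories from $E$ stay in $O$, and end in the above neighborhood of $\overline B$ whenever $\Psi(x)\in B$.

By causality, the state at the start of a period is independent of the copy of $\Psi$ used in that period. Suppose this state is in $E$. Then, with conditional probability at least $e^{-\lambda\delta}$, the trajectory stays in $O$ and ends the period in $E$. Hence (12) holds on average over finitely many drifts in $\mathcal F_\kappa$, and so it holds for one of them.

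*Part 3: Consequences.* Passing to components, we may take the infimum defining $h$ over connected sets. This gives (i), and together with Lemma 2(iii) it gives (ii). For (iii), use the inner parallel sets of $\Omega$. They are connected at small distances, their measures tend to $\omega$, and their perimeters tend to $V(1_\Omega)$. ∎

We now return to the problem of [1], which is convergence to a point $x_{tg}$ with piecewise constant inputs. We use the partition introduced there: $t_0=0$ and $\Delta t_n=t_n-t_{n-1}=t^*/n$. Work in a chart centered at $x_{tg}$, and put $g_*=g(x_{tg})$.

**Corollary 1 (Convergence to a Target State).** *Let Assumption 1 hold, let $g_*$ have full row rank, and fix $\gamma\in[0,1)$ and $D>0$. There are $\kappa>0$ and $\bar t>0$ such that, for each $0<t^*\le\bar t$, one sampled-data law with values in $U$ has the following property. Let $f\in\mathcal F_\kappa$ have magnitude and Lipschitz constant at most $D$, and suppose*

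$$\|g_*^\dagger f(t,x_{tg})\|_\infty\le\gamma\quad\text{for all }t.$$

*Then $x(t)\to x_{tg}$ for almost every initial state, with error $O(1/n)$ on $[t_{n-1},t_n]$.*

*If $g(x_0)$ has full row rank, $t^*$ is also small enough depending on $x_0$, and the first input is drawn uniformly from $U$, the same holds from $x_0$ with probability one.*

*Proof.* *Part 1: Near the target.* Use the norm $|x|=\|g_*^\dagger x\|_\infty$ and fix $\gamma'\in(\gamma,1)$. Choose $r>0$, independent of $f$, such that $|f+(g-g_*)u|\le\gamma'$ for $|x|\le2r$ and $u\in U$. Take $\bar t\le r$ and write $x_n=x(t_n)$. Once $|x_{n-1}|\le r$, apply a saturated form of the law of [1]:

$$u_n=-\frac{g_*^\dagger x_{n-1}}{\max(\Delta t_n,|x_{n-1}|)}\in U.$$

Then $|x(t)|\le|x_{n-1}|+\gamma'\Delta t_n$ on the interval, and

$$|x_n|\le(|x_{n-1}|-\Delta t_n)_++\gamma'\Delta t_n\le r.$$

Since $\sum\Delta t_n=\infty$, the inequality $|x_{n-1}|\le\Delta t_n$ holds infinitely often. It persists once $\gamma'\Delta t_n\le\Delta t_{n+1}$, which gives the stated error.

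*Part 2: Away from the target.* Let $\mathcal T$ be a coordinate ball inside $\{|x|<r/2\}$, and let $h>0$ be the corresponding Cheeger constant. Take $k$ from Lemma 2(ii) with $c=h/2$, and put $\kappa=h/8$. Until Part 1 takes over, apply $u_n=k(x_{n-1})$.

Consider this law without switching. For $t\in[t_{n-1},t_n]$, let $F_t$ map $x_{n-1}$ to $x(t)$. In a fixed finite atlas, Grönwall's inequality bounds the magnitude and Lipschitz constant of $F_t-\mathrm{id}$ by $Ct^*$, where $C$ depends on $D$, $g$ and $k$. For small $t^*$, the map $F_t$ is therefore a bi-Lipschitz homeomorphism, and $\tilde k(t,\cdot):=k\circ F_t^{-1}$ is within $C't^*$ of $k$ in $W^{1,\infty}$.

The trajectories solve $\dot x=f+g\tilde k(t,x)$, and $\operatorname{div}(g\tilde k)\ge h/4$ almost everywhere on $\Omega$ if $\bar t$ is small. By (5), almost every trajectory enters $\mathcal T$. For small $\bar t$, the next sample satisfies $|x|\le r$, so the switch occurs. The same argument applies with initial time $t_1$.

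*Part 3: A given initial state.* In a chart at $x_0$, the map $u_1\mapsto x(t_1)-t^*g(x_0)u_1$ has Lipschitz constant at most $C(t^*)^2$. For small $t^*$, the map $u_1\mapsto x(t_1)$ is thus bi-Lipschitz on each slice of $U$ parallel to the range of $g(x_0)^\top$. By Fubini's theorem, $x(t_1)$ almost surely avoids the exceptional null set of Part 2. ∎

**Remark 1.** Corollary 1 compares the drift with the input bound only at $x_{tg}$, and $D$ may be arbitrarily large. In exchange it requires (2) and knowledge of $g$, so it does not contain the theorem of [1].

**Remark 2 (Static feedback must not compress).** Let $k$ be a static feedback that is $C^1$ near $p\in\Omega$. In a volume chart, a trace-free affine field has components $\sum_j\partial_jM_{ij}$ with $M$ antisymmetric. Cutting off $M$ extends it to a divergence-free field on $\mathcal X$. So some time-invariant $f\in\mathcal F_0$ makes $p$ a closed-loop equilibrium with Jacobian $N^{-1}\operatorname{div}(gk)(p)\,I$. Hence "almost every" cannot be replaced by "every" in Theorem 2(i). Moreover, if $\operatorname{div}(gk)(p)<0$, an open set of states never reaches the target.

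## 5 Examples

### 5.1 Example 1: An optimal law in closed form

Consider $\dot x=f(t,x)+u$ on the torus $[-1,1]^N$ with opposite faces identified. Let $\mathcal T=\{\|x\|_\infty<r\}$ with $0<r<1$. Put $h_r=Nr^{N-1}/(1-r^N)$ and

$$k(x)=-\frac{h_r}{N}\left(\frac1{\|x\|_\infty^N}-1\right)x\quad\text{for }\|x\|_\infty\ge r, \tag{13}$$

with $k(x)=-x/r$ in $\mathcal T$. This law is Lipschitz, vanishes on the faces, and satisfies $\|k\|_\infty\le1$. Since $x/\|x\|_\infty^N$ is divergence-free, $\operatorname{div}k=h_r$ almost everywhere in $\Omega$.

The target has corners, but neither (5) nor the proof of (12) uses its smoothness. The complements of smooth convex bodies shrinking to $\overline{\mathcal T}$ have $\mu(E)\to1-r^N$ and $P(E)/\mu(E)\to h_r$. For $\kappa<h_r$ we conclude that

$$T_{\rm c}(\varepsilon)=\frac1{h_r-\kappa}\log\frac{1-r^N}{\varepsilon}.$$

The static law (13) attains this value for all such $\kappa$ and all $\varepsilon<1-r^N$ at once.

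Like the controller of [1], this law points straight at the target. However, its magnitude decreases with distance. The full-effort law $-x/\|x\|_\infty$ has divergence $-(N-1)/\|x\|_\infty$, so by Remark 2 it fails on an open set for some steady incompressible drift.

### 5.2 Example 2: A unicycle in an unknown current

On $\mathbb T^2\times S^1$, consider

$$\dot p=w(t,p)+u_1(\cos\theta,\sin\theta),\qquad\dot\theta=\zeta(t,p)+u_2,$$

where the Lipschitz current $w$ and turning rate $\zeta$ are unknown. There are two inputs and three states, and Assumption 1 holds. The divergence of the drift is $\operatorname{div}w$. For any small ball of positions and headings, Theorem 2 gives one smooth static feedback that reaches the ball from almost every state under every incompressible current. Its exponential bound does not depend on the speed of the current.

### 5.3 Example 3: Small drifts on $\mathbb R^N$

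Estimate (5) also holds for a finite weighted measure on $\mathbb R^N$, with the weighted divergence. Take $\dot x=f+u$, the weight $e^{-\beta\|x\|_\infty}$, and $k=-x/\max(r,\|x\|_\infty)$. For $\|x\|_\infty\ge r$, the weighted divergence of $k$ is at least $\beta-(N-1)/r$. If $f$ is $D$-Lipschitz and $\|f\|_\infty\le\gamma<1$, its weighted divergence is at least $-ND-\beta\gamma$. The sum is positive for large $\beta$. The familiar case in which the input overpowers the drift thus corresponds to a steep choice of $\mu$.

## 6 Discussion

On a compact manifold, for drifts restricted only by a lower bound on their divergence, the isoperimetry of the driftless system determines exactly what state feedback can guarantee. For bracket generating inputs, the same constant $h$ marks the limit for a static feedback that ignores the drift and for a planner that knows it completely. Below this limit, causal information about the drift does not improve the worst-case exponential rate.

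The results assume exact state measurements and known input fields. Apart from the randomized part of Corollary 1, the guarantees concern almost every initial state. The following questions remain open.

- *Time-invariant drifts:* The threshold in Theorem 2 is sharp for these drifts, but the lower bounds in Theorems 1 and 3 use large, rapidly varying ones. We do not know whether learning improves the worst-case rate when the drift is time-invariant.
- *Memory on finite horizons:* Outside case (iii) of Theorem 3, we have not determined $T_{\rm c}$ exactly. Under Assumption 1 it is determined up to an additive constant.
- *Mechanical systems:* The oscillator and manipulator in [1] have noncompact state spaces and input fields that are not bracket generating. Treating them would require a version of (9) that uses the known kinematics and ignores only the forces.
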